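# Fresh Models with Little Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear model can be rounded to very few bits before it is copied to the machines that serve predictions. A model trained online keeps changing, so it must be copied repeatedly. We bound the total number of bits this takes for logistic regression with $d$ binary features, at most $k$ of them active per example. The $T$ examples are an arbitrary sequence fixed in advance, and the serving machines keep no record of past queries. The goal is expected regret $\epsilon T$ against models with norm at most $B$ and bounded log-odds.

Let $N=kB^2\ge1$. We show that $\tilde O(\min\{N/\epsilon,\,dk\})$ bits suffice whenever $\epsilon T$ exceeds $\min\{d,\sqrt{NT}\}$ by a polylogarithmic factor. For small $\epsilon$, this is optimal up to logarithms among all encodings, provided $k\le1/\epsilon$ or $N\le d$. A single model costs $\tilde\Theta(\min\{N/\epsilon,\,d\})$ bits. So in high dimension an entire training run costs about as much as one model, while at high accuracy it costs about $k$ times more.

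## 1 Introduction

Large prediction systems, such as those that estimate ad click-through rates, train a model in one place and serve it from many replicas. Sculley, Golovin and Young [13] showed that the replicas can use a very coarse copy. In their experiments, randomized rounding brought the entropy of a trained model below two bits per coefficient with negligible added loss.

Their prediction-time analysis concerns one finished model. But the same systems learn online, and the regret guarantee of an online learner applies to its *current* coefficients. The natural remedy is to round and resend the model periodically. Its cost is the size of a model multiplied by a number of refreshes that grows polynomially with the required accuracy.

In this paper we ask how many bits the replicas must receive over the whole run, allowing any learner and any encoding. Write $N=kB^2$, where $B$ bounds the norm of the comparison model, and let $\epsilon$ be the added loss per example. Up to logarithmic factors, the answer is as follows.

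| Regime | One model | Whole online run |
|---|---|---|
| $N/\epsilon\le d$ | $N/\epsilon$ | $N/\epsilon$ |
| $d\le N/\epsilon\le dk$ | $d$ | $N/\epsilon$ |
| $dk\le N/\epsilon$ | $d$ | $dk$ |

Table 1: **Optimal number of bits, up to logarithms.** The setting is defined in Section 3. The online upper bounds need $\epsilon T\ge\tilde\Omega(\min\{d,\sqrt{NT}\})$. The lower bounds need $\epsilon$ below an absolute constant, and the online ones also need $k\le1/\epsilon$ or $N\le d$.

The condition on $\epsilon T$ reaches, up to logarithms, the regret of online gradient descent [18] and the online Newton step [10] with unlimited communication. In the first row, where a model takes about one bit per coefficient or less, keeping it fresh is nearly free. In the last row, the cost of freshness is set by the sparsity of the examples.

The upper bounds come from changing the learner. Ours adds a little momentum at every time scale, so that its regret *decreases* in proportion to how far it moves. This gain pays for the noise of an extremely sparse encoding of the movement.

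The lower bound comes from confounded features. Suppose an attribute has always been constant for each advertiser and then starts to vary. Learning its one coefficient forces a correction to every advertiser's coefficient, and this can happen about $k$ times. We show that no encoding, linear or otherwise, avoids paying each time.

All results are theoretical, and we have not optimized constants or logarithms.

## 2 Related Work: Cheaper Updates

Our starting point is [13] and its extended version [8]. They analyze rounding inside the trainer and rounding of one fixed model.

The closest guarantees for repeated publication come from learners that rarely switch [14]. Agarwal *et al.* [2] obtain regret $\epsilon T$ with $\tilde O(\sqrt{Nd}/\epsilon)$ switches, and plain blocking uses $O(N/\epsilon^2)$. Each switch then requires a new rounded model. Alternatively, one can forward a random sample of $O(N/\epsilon^2)$ labeled examples, at $\tilde O(k)$ bits each. All of these bounds exceed ours by a factor of at least $1/\epsilon$ in the first row of Table 1. In the last row they grow polynomially in $1/\epsilon$, while ours does not.

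Compressed distributed online learning [15, 17] shortens the individual messages. Kamp *et al.* [11] tie communication to the learner's loss, and Acharya *et al.* [1] sparsify the iterate whenever it passes between machines. Han *et al.* [9] show that $\Theta(\log T)$ bits are needed and sufficient for near-optimal regret in a stochastic control problem of fixed dimension. We know of no published tight bound on the total bit cost of serving an adversarial stream.

We borrow several tools:

- The base learner is an online Newton step [10] with online row sampling [5], a combination used in [3].
- Comparators with bounded predictions appear in [12].
- Sampling coordinates by squared magnitude is as in [4].
- Noisy dyadic partial sums come from [7].
- The idea that excess variation of a path can be turned into profit appears in game-theoretic probability [16]. A related multi-scale argument appears in [6].

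## 3 Preliminaries

The examples are $(x_t,y_t)\in\{0,1\}^d\times\{0,1\}$ for $t=1,\dots,T$, with $\|x_t\|_0\le k$. They are chosen independently of the algorithm's random choices. With $\sigma(z)=1/(1+e^{-z})$, predicting log-odds $z$ costs
$$\ell_t(z)=-y_t\ln\sigma(z)-(1-y_t)\ln(1-\sigma(z)).$$
Since $|\ell_t'|\le1$ and $\ell_t''\le1/4$, any random variables $\xi,\xi'$ with $\mathbf E\xi=0$ satisfy
$$\mathbf E\,\ell_t(z+\xi+\xi')\le\ell_t(z)+\tfrac18\mathbf E\xi^2+\mathbf E|\xi'|.\tag{1}$$
We write $\|v\|$ for the Euclidean norm and $\|v\|_A^2=v^\top Av$.

A *protocol* consists of a trainer and a replica, which may share random bits. After each round the trainer sees the example and may append bits to a *log*. In round $t$ the replica predicts log-odds $\hat z_t$. This can be any function of $t$, $x_t$, the log so far and the random bits. Thus the replica is read-only, and any number of copies can serve from the same log. We do not limit computation or the trainer's memory.

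Fix a constant $R\ge1$. The comparison class is
$$U=\{u\in\mathbb R^d:\ \|u\|\le B,\ |u\cdot x_t|\le R\text{ for all }t\}.$$
The *regret* of a protocol is $\mathbf E\sum_t\ell_t(\hat z_t)-\min_{u\in U}\sum_t\ell_t(u\cdot x_t)$. Its *cost* is the expected final length of the log. Both are taken in the worst case over sequences.

Throughout, $2\le k\le d$, $d\ge6$, $T\ge2$, $0<\epsilon\le1$ and $N=kB^2\ge1$. These parameters are known to both parties. Let $\Lambda=\ln(dTN)$. Constants in upper bounds may depend on $R$, and tildes hide powers of $\Lambda$.

## 4 Multi-Scale Momentum During Training

### 4.1 The Trainer

Set $\kappa=\min\{1/8,\sigma'(R)\}$, $\alpha=\kappa/6$, $\nu=1/8$ and $J=\lceil2\log_2T\rceil$. The trainer uses the surrogate loss
$$\phi_t(z)=\ell_t(z)+\tfrac\kappa2(|z|-R)_+^2 .$$
It is $\kappa$-strongly convex, is never below $\ell_t$, and equals $\ell_t$ on $[-R,R]$.

A *clock* gives each round a length $n_t\in\{1,\dots,T\}$, determined by the end of that round. Round $t$ has position $\pi_t=\sum_{s<t}n_s<2^J$. For $0\le j<J$, a *level-$j$ block* is a maximal set of rounds sharing the index $\lfloor\pi_t/2^j\rfloor$.

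Choose $\lambda\in[1/B^2,\,T/B^2]$, and start from $b_1=0$ and $A_1=\lambda I$. In round $t$, let $G_t^j$ be the sum of $g_s$ over the earlier rounds $s$ in the level-$j$ block of $t$. The trainer's model is
$$w_t=b_t-\frac\nu J\sum_{j<J}A_t^{-1}G_t^j.\tag{2}$$
On seeing the example, it computes
$$\rho_t=\|x_t\|^2_{A_t^{-1}},\qquad \omega_t=\min\{1,1/\rho_t\},\qquad r_t=\omega_t\rho_t,$$
$$g_t=\omega_t\,\phi_t'(w_t\cdot x_t)\,x_t,\qquad b_{t+1}=b_t-A_t^{-1}g_t .$$
With probability $r_t$ it *keeps* $x_t$ and sets $a_t=\alpha/\rho_t$. Otherwise it sets $a_t=0$. Finally,
$$A_{t+1}=A_t+a_tx_tx_t^\top .$$

Call round $t$ *ordinary* if $\rho_t\le1$. In every other round the example is kept. We use two clocks: the *plain clock* $n_t=1$, and the *leverage clock* $n_t=\max\{1,\lceil Tr_t\rceil\}$.

### 4.2 Theoretical Guarantees

To measure movement, put $H_t^j=G_t^j+g_t$ and
$$D_t^j=\begin{cases}A_t^{-1}&\text{if $t$ is the last round of its level-$j$ block,}\\ A_t^{-1}-A_{t+1}^{-1}&\text{otherwise.}\end{cases}$$
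These matrices are positive semidefinite. Define
$$\Phi_j=\sum_t\|H_t^j\|^2_{D_t^j},\qquad \Phi=\frac1J\sum_{j<J}\Phi_j .$$
Let $K=\mathbf E\sum_tr_t$ be the expected number of kept examples. Proofs not given in the text are in the Appendix.

**Theorem 4.1.** *For either clock and every $u\in U$,*
$$\mathbf E\sum_{t\text{ ordinary}}\big[\ell_t(w_t\cdot x_t)-\ell_t(u\cdot x_t)\big]\le\frac{\lambda B^2}2+(R+3)K-\frac{\mathbf E\Phi}{32}.$$
*Moreover, $K\le kT/\lambda$, $K=O(d\Lambda)$ and $\mathbf E\Phi\le100T$.*

The negative term is the budget that we spend on encoding noise.

## 5 Encoding for Prediction Time

Both of our encodings use the following sparse form of randomized rounding. Given $z\in\mathbb R^d$ and a rate $\mu>0$, draw $P\sim\mathrm{Poisson}(\mu)$. Then draw coordinates $i_1,\dots,i_P$ independently, with probabilities $z_i^2/\|z\|^2$. Define
$$\mathrm{Sample}(z,\mu)=\frac1\mu\sum_{l=1}^P\frac{\|z\|^2}{z_{i_l}}\,\mathbf e_{i_l},$$
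with $\mathrm{Sample}(0,\mu)=0$. Each term gives one *entry* in the log, holding the coordinate $i_l$ and the value $\|z\|^2/z_{i_l}$. The rate may be far below one, in which case usually nothing is sent.

**Lemma 5.1.** *For $\hat z=\mathrm{Sample}(z,\mu)$ and any $v$,*
$$\mathbf E\hat z=z,\qquad \mathrm{Var}(v\cdot\hat z)\le\frac{\|v\|^2\|z\|^2}\mu,\qquad \mathbf E|v\cdot(\hat z-z)|\le2\|v\|\|z\| .$$

*Proof.* One draw of $v_i\|z\|^2/z_i$ has mean $v\cdot z$ and second moment at most $\|v\|^2\|z\|^2$. Its mean absolute value is therefore at most $\|v\|\|z\|$. The claims follow from the mean and variance of a compound Poisson sum and the triangle inequality. □

A level-$i$ block is *live* in round $t$ if $\lfloor\pi_t/2^i\rfloor$ is odd and exceeds the block's index by one. By the binary expansion of $\pi_t$, the live blocks partition $\{1,\dots,t-1\}$, with at most one per level. Those of level below $j$ partition the rounds summed in $G_t^j$.

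If a block ends in round $c$ and is ever live, then it is live in an interval of rounds starting at $c+1$. We *publish* exactly these blocks, just after round $c$, each with independent samples. Every entry is stamped with $c$ and the level. When a block with at least one entry stops being live, the trainer appends a notice.

Two conventions apply to both encodings. Real numbers in the log are rounded to a grid of spacing $h=(dT)^{-3}$. The replica clips its prediction $\hat w_t\cdot x_t$ to $[-\ln T,\ln T]$.

### 5.1 Theoretical Guarantees

The first encoding uses the plain clock. For a level-$i$ block $I=\{a,\dots,c\}$, let $\Delta_I=w_{c+1}-w_a$ and publish
$$\hat\Delta_I=\mathrm{Sample}\big(\Delta_I,\ 12kJ2^i/\lambda\big).$$
The replica's model is the sparse vector $\hat w_t=\sum_{I\text{ live}}\hat\Delta_I$.

**Theorem 5.2.** *Let $\epsilon\ge1/T$ and $\lambda=\epsilon T/B^2$. This protocol has cost $O(\Lambda^3N/\epsilon)$ and regret at most*
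$$\epsilon T/2+O\big(\Lambda\min\{d\Lambda,\ N/\epsilon\}\big).$$

### 5.2 Compressing Updates Further

When $N/\epsilon$ is large, it is cheaper to teach the replica the geometry of the data. The second encoding uses the leverage clock. Whenever $x_s$ is kept, the trainer appends $s$, $x_s$ and the number $\tau_s=b_{s+1}\cdot x_s$. The replica can then compute every $A_t$ and $a_t$.

For a level-$i$ block $I$ ending in round $c$, let $g_I=\sum_{s\in I}g_s$ and $z_I=A_{c+1}^{-1/2}g_I$. Publish
$$\hat z_I=\mathrm{Sample}\big(z_I,\ 24J2^i/T\big).$$
Put $\hat g_I=A_{c+1}^{1/2}\hat z_I$ and $\gamma_I=1+\nu(J-1-i)/J\le9/8$. The replica's model is
$$\hat w_t=A_t^{-1}\Big(\sum_{s<t}a_s\tau_sx_s-\sum_{I\text{ live}}\gamma_I\,\hat g_I\Big).\tag{3}$$

**Theorem 5.3.** *With $\lambda=1/B^2$, this protocol has regret $O(d\Lambda^3)$ and cost $O(dk\Lambda^2+d\Lambda^4)$.*

Only the kept feature vectors account for the factor $k$. A single replica that saw and stored all past feature vectors could be sent their round numbers instead, for a total cost of $O(d\Lambda^4)$.

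### 5.3 Limits of Compression

For read-only replicas, the factor $k$ is necessary.

**Theorem 5.4.** *There are absolute constants $c_0,\epsilon_0>0$ such that, for $1/T\le\epsilon\le\epsilon_0$, every protocol with regret at most $\epsilon T$ has cost at least*
$$c_0\min\{N/\epsilon,\ dk,\ d/\epsilon\}-1 .$$

Combining the last three theorems gives our main result.

**Theorem 5.5.** *There is a constant $C=C(R)$ such that, if $\epsilon T\ge C\Lambda^3\min\{d,\sqrt{NT}\}$, some protocol has regret at most $\epsilon T$ and cost*
$$O\big(\Lambda^4\min\{N/\epsilon,\ dk\}\big).$$
*If also $\epsilon\le\epsilon_0$, and either $k\le1/\epsilon$ or $N\le d$, then every protocol with this regret has cost at least $c_0\min\{N/\epsilon,dk\}-1$.*

*Proof.* By hypothesis, either $d\le\epsilon T/(C\Lambda^3)$ or $N/\epsilon\le\epsilon T/(C\Lambda^3)^2$. In both cases $\min\{d,N/\epsilon\}\le\epsilon T/(C\Lambda^3)$. If $N/\epsilon\le dk$, use Theorem 5.2. Otherwise $\min\{d,N/\epsilon\}=d$, and we use Theorem 5.3. For large $C$, the regret is at most $\epsilon T$.

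Either of the two extra conditions makes the term $d/\epsilon$ in Theorem 5.4 redundant. □

When both $k>1/\epsilon$ and $N>d$, our bounds need not match, and we leave that case open. The middle column of Table 1 is the following simpler fact.

**Proposition 5.6.** *Let $\epsilon\le\epsilon_0$. Suppose one model $u$ with $\|u\|\le B$ must be encoded so that the expected loss on each fixed example rises by at most $\epsilon$. Then $O(\min\{N/\epsilon,d\}\ln(dN/\epsilon))$ expected bits suffice, and $\Omega(\min\{N/\epsilon,d\})-1$ are necessary in the worst case.*

## A Appendix: Proofs

### A.1 Momentum During Training

**Proof of Theorem 4.1**

Write $\|g_t\|_*^2=\|g_t\|^2_{A_t^{-1}}$ and $\delta_t=(w_t-u)\cdot x_t$. Expanding $\|b_{t+1}-u\|_{A_t}^2$ and telescoping gives
$$\sum_tg_t\cdot(b_t-u)\le\frac{\lambda\|u\|^2}2+\frac12\sum_t\|g_t\|_*^2+\frac12\sum_ta_t\big((b_{t+1}-u)\cdot x_t\big)^2.\tag{4}$$

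*The momentum term.* Set $G_{T+1}^j=0$. By the definition of $D_t^j$,
$$2g_t^\top A_t^{-1}G_t^j+\|g_t\|_*^2=\|H_t^j\|^2_{A_t^{-1}}-\|G_t^j\|^2_{A_t^{-1}}=\|H_t^j\|^2_{D_t^j}+\|G_{t+1}^j\|^2_{A_{t+1}^{-1}}-\|G_t^j\|^2_{A_t^{-1}} .$$
The right side sums over $t$ to $\Phi_j$. Averaging over $j$ and using (2),
$$\sum_tg_t\cdot(w_t-b_t)=\frac\nu2\sum_t\|g_t\|_*^2-\frac\nu2\Phi.\tag{5}$$

*The last sum in (4).* Let $\bar H_t=J^{-1}\sum_jH_t^j$. Then
$$b_{t+1}=w_t+\nu A_t^{-1}\bar H_t-(1+\nu)A_t^{-1}g_t .$$
The Sherman–Morrison formula gives
$$D_t^j\succeq A_t^{-1}-A_{t+1}^{-1}=\frac{a_t}{1+\alpha}A_t^{-1}x_tx_t^\top A_t^{-1}.$$
By Jensen's inequality, it follows that $\sum_ta_t(x_t^\top A_t^{-1}\bar H_t)^2\le(1+\alpha)\Phi$. By Cauchy–Schwarz, $a_t(x_t^\top A_t^{-1}g_t)^2\le\alpha\|g_t\|_*^2$. Therefore
$$\sum_ta_t\big((b_{t+1}-u)\cdot x_t\big)^2\le3\sum_ta_t\delta_t^2+3\nu^2(1+\alpha)\Phi+3(1+\nu)^2\alpha\sum_t\|g_t\|_*^2 .$$
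Insert this in (4) and add (5). Since $\nu=1/8$ and $\alpha\le1/48$,
$$\sum_tg_t\cdot(w_t-u)\le\frac{\lambda\|u\|^2}2+\sum_t\|g_t\|_*^2+\frac32\sum_ta_t\delta_t^2-\frac\Phi{32}.\tag{6}$$

*Curvature.* Because $|u\cdot x_t|\le R$, we have $|\phi_t'(w_t\cdot x_t)|\le1+\kappa|\delta_t|$. Hence
$$\|g_t\|_*^2=\omega_tr_t\,\phi_t'(w_t\cdot x_t)^2\le2r_t+2\kappa^2\omega_t\delta_t^2 .$$
Given the earlier random choices, $\omega_t$ and $\delta_t$ are fixed, and $a_t$ has mean $\alpha\omega_t$. Strong convexity gives
$$\omega_t\big[\phi_t(w_t\cdot x_t)-\phi_t(u\cdot x_t)\big]\le g_t\cdot(w_t-u)-\tfrac\kappa2\omega_t\delta_t^2 .$$
As $2\kappa^2+\frac32\alpha\le\frac\kappa2$, taking expectations in (6) yields
$$\mathbf E\sum_t\omega_t\big[\phi_t(w_t\cdot x_t)-\phi_t(u\cdot x_t)\big]\le\frac{\lambda\|u\|^2}2+2K-\frac{\mathbf E\Phi}{32}.\tag{7}$$

In an ordinary round, $\omega_t=1$ and the summand is at least $\ell_t(w_t\cdot x_t)-\ell_t(u\cdot x_t)$. In any other round the summand is at least $-(R+1)$, and there are at most $K$ such rounds in expectation. This proves the main inequality.

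For $u=0$, the left side of (7) is at least $-T\ln2$. Since $K\le T$, we get $\mathbf E\Phi\le100T$.

*The number of kept examples.* First, $r_t\le\rho_t\le k/\lambda$, so $K\le kT/\lambda$. Second, each kept example multiplies $\det A_t$ by $1+\alpha$, and $\mathbf E\,\mathrm{tr}A_{T+1}\le\lambda d+\alpha kT$. The inequality $\det A\le(\mathrm{tr}A/d)^d$ and Jensen's inequality give
$$K\ln(1+\alpha)\le d\ln\Big(1+\frac{\alpha kT}{\lambda d}\Big).$$
Since $k/\lambda\le N$, this shows $K=O(d\Lambda)$. □

### A.2 Encoding for Prediction Time

The trainer's state does not depend on the published samples. We may therefore condition on its whole trajectory when analyzing them. We first work with exact real numbers and no clipping, and define the added loss
$$Z=\mathbf E\sum_{t\text{ ordinary}}\big[\ell_t(\hat w_t\cdot x_t)-\ell_t(w_t\cdot x_t)\big].$$
Sums over $I$ below range over published blocks.

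**Lemma A.1.** *The first encoding has $\lambda\sum_I\|\Delta_I\|^2\le3J\Phi$ and $Z\le\mathbf E\Phi/32$. It sends at most $12kJ^2T/\lambda$ entries in expectation.*

*Proof.* Let $I=\{a,\dots,c\}$ have level $i$. For $j\ge i$, put $e_I^j=\sum_{t\in I}D_t^jH_t^j$. Within $I$, only round $c$ can end a level-$j$ block, so $\sum_{t\in I}D_t^j\preceq A_a^{-1}\preceq A_1^{-1}$. For any unit vector $v$, Cauchy–Schwarz gives
$$(v\cdot e_I^j)^2\le\Big(\sum_{t\in I}\|v\|^2_{D_t^j}\Big)\Big(\sum_{t\in I}\|H_t^j\|^2_{D_t^j}\Big)\le\frac1\lambda\sum_{t\in I}\|H_t^j\|^2_{D_t^j}.$$
Thus $\lambda\|e_I^j\|^2$, summed over the level-$i$ blocks, is at most $\Phi_j$.

The vectors $p_t^j=A_t^{-1}G_t^j$ satisfy
$$p_{t+1}^j-p_t^j=A_t^{-1}g_t-D_t^jH_t^j .$$
For $j\le i$, they vanish at both $t=a$ and $t=c+1$. Summing over $I$ with $j=i$ therefore shows $b_{c+1}-b_a=-e_I^i$. For $j>i$, it follows that $p_{c+1}^j-p_a^j=e_I^i-e_I^j$. By (2),
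$$\Delta_I=-\gamma_Ie_I^i+\frac\nu J\sum_{j>i}e_I^j,$$
with $\gamma_I\le9/8$ as in Section 5.2. Consequently
$$\|\Delta_I\|^2\le2\gamma_I^2\|e_I^i\|^2+\frac{2\nu^2}J\sum_{j>i}\|e_I^j\|^2 .$$
Level $i$ thus contributes at most $\frac{81}{32}\Phi_i+\frac1{32}\Phi$ to $\lambda\sum_I\|\Delta_I\|^2$. Summing over $i$ proves the first claim.

Since $w_1=0$, we have $w_t=\sum_{I\text{ live}}\Delta_I$, so $\hat w_t$ is unbiased. A level-$i$ block is live for at most $2^i$ rounds. By (1), Lemma 5.1 and independence, it adds at most
$$\frac{2^i}8\cdot\frac{k\|\Delta_I\|^2}{12kJ2^i/\lambda}=\frac{\lambda\|\Delta_I\|^2}{96J}$$
to the expected loss. These terms sum to at most $\Phi/32$.

Finally, the rates at each level sum to at most $12kJT/\lambda$. □

**Lemma A.2.** *The second encoding has $\sum_I\|z_I\|^2\le J\Phi$ and $Z\le\mathbf E\Phi/32+81J^2K$. It sends at most $24J^2(K+1)$ entries in expectation.*

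*Proof.* Let $I$ have level $i$ and end in round $c$. Then $g_I=H_c^i$ and $A_{c+1}^{-1}\preceq A_c^{-1}=D_c^i$. So $\|z_I\|^2$ is at most the term of $\Phi_i$ for round $c$, which proves the first claim.

The update rules give $A_{s+1}b_{s+1}=A_sb_s-g_s+a_s\tau_sx_s$. Together with (2) and the partition into live blocks, this shows that (3) equals $w_t$ when each $\hat g_I$ is replaced by $g_I$. The error that $I$ contributes to the prediction in round $t$ is therefore
$$-\gamma_I\,v\cdot(\hat z_I-z_I),\qquad\text{where } v=A_{c+1}^{1/2}A_t^{-1}x_t .$$
Since $A_{c+1}\preceq A_t$, we have $\|v\|^2\le\rho_t$. In an ordinary round, $\rho_t=r_t\le n_t/T$.

Call a live block $I$ *long* in round $t$ if $n_t\le2^i$, and *short* otherwise. Apply (1), with $\xi$ the error from long blocks and $\xi'$ the error from short blocks.

*Long blocks.* The rounds in which $I$ is long start within a window of $2^i$ positions, and each has length at most $2^i$. Their lengths therefore sum to at most $2^{i+1}$. By Lemma 5.1, in these rounds $I$ adds at most
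$$\frac{\gamma_I^2}8\cdot\frac{2^{i+1}}T\cdot\frac{\|z_I\|^2}{24J2^i/T}\le\frac{\|z_I\|^2}{64J}.$$

*Short blocks.* A block is short in at most one round $t$, because that round moves the position past the block's window. There it adds at most
$$2\gamma_I\sqrt{r_t}\,\|z_I\|\le\frac{\|z_I\|^2}{64J}+81Jr_t .$$
At most $J$ blocks are short in any round. Summing both kinds of terms proves the bound on $Z$.

The rates at each level sum to at most $24J\pi_T/T$, and $\mathbf E\pi_T\le T(K+1)$. This bounds the number of entries. □

**Proof of Theorems 5.2 and 5.3**

*Clipping.* Clipping raises the loss by at most $1/T$ per round, and caps it at $\ln(1+T)$. The rounds that are not ordinary thus contribute at most $K\ln(1+T)$ to the regret.

*Rounding.* In an ordinary round, rounding the entries changes the prediction by at most $2Jh$ in expected absolute value. This uses $\|x_t\|_\infty\le1$ in the first encoding and $\|v\|\le1$ in the second. Rounding $\tau_s$ changes the prediction by at most
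$$ha_s|x_t^\top A_t^{-1}x_s|\le ha_s\sqrt{\rho_s},$$
whose expectation is $h\alpha\,\mathbf E[\omega_s\sqrt{\rho_s}]\le h$. The total effect on regret is at most $T(2J+T)h\le1$.

By Theorem 4.1, the regret is therefore at most
$$\frac{\lambda B^2}2+\big(R+3+\ln(1+T)\big)K+2+Z-\frac{\mathbf E\Phi}{32}.$$
Lemmas A.1 and A.2 and the bounds on $K$ now give both regret claims.

*Code lengths.* Here "polynomial" means polynomial in $dTN$. The quantities $\lambda$, $1/\lambda$ and $1/h$, all rates, and the number of blocks are polynomially bounded. By the two lemmas, every sampled vector $z$ has $\|z\|^2$ at most a polynomial times $\Phi$. The value of one of its entries has expected magnitude $\|z\|_1\le\sqrt d\,\|z\|$. Since $\Phi_0=\sum_t\|g_t\|_*^2$, we also have
$$\tau_s^2\le k\|b_{s+1}\|^2\le kT\Phi_0/\lambda\le kTJ\Phi/\lambda .$$
As $\mathbf E\Phi\le100T$, the expected total magnitude of all transmitted numbers, in units of $h$, is at most some polynomial $Y\ge2$.

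An integer $y$ has a self-delimiting code of length $O(\ln(2+|y|))=O(\ln Y+|y|/Y)$. Hence, apart from an additive $O(1)$ in expectation, each entry costs $O(\Lambda)$ bits, including its stamp and notice. Each kept example costs $O(k\Lambda)$ bits.

The first encoding has at most $12J^2N/\epsilon$ expected entries. The second has $O(d\Lambda^3)$ expected entries and $O(d\Lambda)$ expected kept examples. Both cost bounds follow. □

### A.3 Limits of Compression

**Proof of Theorem 5.4**

*Parameters.* Put $\eta^2=2\cdot10^4\epsilon$ and $W=N/(2400\eta^2)$. Take $\epsilon_0$ small enough that $2400\eta^2\le1$, so that $W\ge1$. Define:

- $n$, the largest power of two not exceeding $\min\{k/2,d/6\}$, so that $n\ge k/12$;
- $m$, the largest power of two not exceeding $\min\{n,\ 1/(50\eta^2),\ \sqrt W\}$;
- $Q=\lfloor\min\{d/4,\ W/m\}\rfloor$.

Then $m\le Q$, $mQ\le W$ and $m\le1/\epsilon\le T$. Also $mQ\ge\frac12\min\{md/4,W\}$ and $md/4\ge m^2$. Considering which of the three terms determines $m$ gives
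$$mQ=\Omega\big(\min\{N/\epsilon,\ dk,\ d/\epsilon\}\big).\tag{8}$$

*Features.* A pair $(q,\xi)$ consists of an advertiser $q\in\{1,\dots,Q\}$ and attributes $\xi\in\{0,1\}^m$. Its feature vector $x(q,\xi)$ has two parts.

The first part has $n$ coordinates and repeats each $\xi_j$ exactly $n/m$ times.

For the second part, split the advertisers into $\lceil Q/n\rceil$ groups of size at most $n$, and give each group $2n$ coordinates. Within a group, each advertiser has its own row $\chi$ of an $n\times n$ Hadamard matrix $\mathcal H$. It is encoded as $\big(\frac{1+\chi}2,\frac{1-\chi}2\big)$ on the group's coordinates, with zeros in the other groups.

Each vector has at most $2n\le k$ ones, and the total dimension is at most $3n+2Q\le d$.

*The comparator.* Draw a table $M\in\{0,1\}^{Q\times m}$ and signs $s\in\{\pm1\}^m$ uniformly and independently. Define the integer
$$\zeta(q,\xi)=\sum_js_j(\xi_j-M_{qj}).$$
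We construct $u$ with $u\cdot x(q,\xi)=\eta\,\zeta(q,\xi)$. Give each copy of attribute $j$ the weight $\eta s_jm/n$. For each group, let $o\in\mathbb R^n$ list the offsets $-\eta\sum_js_jM_{qj}$, padded with zeros. The weights $(\mathcal H^\top o,-\mathcal H^\top o)/n$ produce these offsets and have squared norm $2\|o\|^2/n$. Hence
$$\mathbf E\|u\|^2=\frac{\eta^2m^2}n+\frac{\eta^2mQ}n\le\frac{24\eta^2W}k=\frac{B^2}{100},$$
and $\Pr[\|u\|>B]\le1/100$.

*The sequence.* There are $m$ phases of $\lfloor T/m\rfloor$ rounds each. In each round of phase $i$, draw $q$ and $\xi_1,\dots,\xi_i$ uniformly, and set $\xi_j=M_{qj}$ for $j>i$. Call this distribution $\mathcal D_i$.

Present $x(q,\xi)$ if $|\eta\zeta|\le1$, and the zero vector otherwise. The second case has probability at most $\eta^2\,\mathbf E\zeta^2\le\eta^2m/2\le1/100$. Leftover rounds also present the zero vector. Each label is drawn with mean $\sigma(u\cdot x_t)$.

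Under $\mathcal D_i$, the value $\zeta$ involves only $s_1,\dots,s_i$. So the table $M$ and everything observed before phase $i$ are jointly independent of $s_i$.

*Low regret recovers $\zeta$.* If $\|u\|\le B$, then $u\in U$ for every realized sequence. Conditional on such $M$ and $s$, the expected KL divergences from the true to the predicted label distribution therefore sum to at most $\epsilon T$.

Suppose $|\eta\zeta|\le1$ and $\hat z_t/\eta$ does not round to $\zeta$. Then the predicted log-odds are wrong by at least $\eta/2$. By Pinsker's inequality, the divergence is at least $2(\sigma'(3/2)\,\eta/2)^2\ge\eta^2/100$.

The phases cover at least $T/2$ rounds. So we can fix one round $t_i$ in each phase such that the probability of this event together with $\|u\|\le B$, averaged over $i$, is at most $200\epsilon/\eta^2=1/100$.

Let $L_i$ be the log available in round $t_i$, and let $\mathcal R$ contain the shared random bits and the replica's own. Let $f_i(q,\xi)$ be the replica's prediction on $x(q,\xi)$ in that round, divided by $\eta$ and rounded to the nearest integer. The function $f_i$ is determined by $L_i$ and $\mathcal R$. Set $f_0=0$.

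Let $\varepsilon_i$ be the probability that $f_i\ne\zeta$ on a fresh draw from $\mathcal D_i$. Then $\varepsilon_0=0$, and adding the three failure probabilities above gives
$$\frac1m\sum_{i=1}^m\varepsilon_i\le0.03 .$$

*The log reveals the table.* We guess $M_{qi}$ from $L_1,\dots,L_m$, $\mathcal R$ and the later entries $M_{q,>i}$. Draw $\xi_1,\dots,\xi_i$ uniformly and complete $\xi$ with $M_{q,>i}$. Guess $\xi_i$ if $f_i(q,\xi)=f_{i-1}(q,\xi)$, and guess $1-\xi_i$ otherwise.

For uniform $q$, the pair $(q,\xi)$ has distribution $\mathcal D_i$. A wrong guess requires one of three events.

1. $f_i\ne\zeta$. This has probability $\varepsilon_i$.
2. $\xi_i=M_{qi}$ and $f_{i-1}\ne\zeta$. Given the equality, the pair has distribution $\mathcal D_{i-1}$. So this event has probability $\varepsilon_{i-1}/2$.
3. $\xi_i\ne M_{qi}$ and $f_{i-1}=\zeta$. Given the inequality, the two values of $s_i$ give different values of $\zeta$. The sign $s_i$ is independent of $(f_{i-1},M,s_{<i},q,\xi)$. So this event has probability at most $1/4$.

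The error probability, averaged over $q$ and $i$, is thus at most $0.25+0.045<0.3$. Let $\mathsf H$ denote entropy in bits and $\mathsf h$ the binary entropy function. The chain rule, Fano's inequality and concavity give
$$\mathsf H(M\mid L_1,\dots,L_m,\mathcal R)\le\sum_{q,i}\mathsf H(M_{qi}\mid M_{q,>i},L_1,\dots,L_m,\mathcal R)\le mQ\,\mathsf h(0.3)\le0.89\,mQ .$$
Since $\mathsf H(M\mid\mathcal R)=mQ$, it follows that $\mathsf H(L_1,\dots,L_m)\ge0.11\,mQ$.

Each $L_i$ extends the previous one. Writing each extension preceded by its length in unary gives a prefix-free code of length $2|L_m|+m$. A protocol of cost $C$ therefore satisfies
$$2C+m\ge0.11\,mQ .$$
If $Q\ge20$, then $C\ge0.03\,mQ$, and (8) completes the proof. Otherwise $mQ<400$, and by (8) the claimed bound is negative for small enough $c_0$. □

**Proof of Proposition 5.6**

By (1) and Lemma 5.1, sending $\mathrm{Sample}(u,N/\epsilon)$ adds at most $\epsilon/8$ to the expected loss. Rounding its values to a grid of spacing $\epsilon/(2k)$ adds at most $\epsilon/2$ more. Alternatively, we can round all $d$ coefficients of $u$ to that grid. In either case, each coordinate and value takes $O(\ln(dN/\epsilon))$ expected bits.

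For the lower bound, use the construction above with $m=1$ and $Q=\lfloor\min\{d/4,W\}\rfloor$. Let $L_1$ be the code for $u$, or the empty string if $\|u\|>B$. The loss guarantee again gives $\varepsilon_1\le0.03$. The order of arrival was used only to make $f_{i-1}$ independent of $s_i$, which holds trivially for $f_0=0$. So the expected code length $C$ satisfies $2C+1\ge0.11\,Q$. □
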